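# When Curvature Alone Identifies Eigenvectors: The Convex Region of the Eigendecomposition Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landscape analyses of the eigendecomposition problem describe the Hessian of the Brockett cost where the gradient is small. We ask whether a positive definite Hessian at a single point, with no condition on the gradient or the eigengaps, already aligns each column with its eigenvector. We answer this exactly for all strictly decreasing positive weights, all ranks, and the standard one-parameter family of Stiefel metrics. For the Euclidean metric and weights $\mu_1>\dots>\mu_r>0$, with $r$ below the dimension, the answer is yes if and only if $\sum_{j<r}(1-\mu_{j+1}/\mu_j)\le1$. In that case the $r$ leading eigenvalues are simple, each nested column span is within $45^\circ$ of its eigenspace, and each column has squared correlation above $1/5$ with its eigenvector. For the weights $r,r-1,\dots,1$, this holds up to $r=3$. From $r=4$ on, all but the last two columns can be orthogonal to their eigenvectors. The canonical metric is the only member of the family that works at every rank.

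## I. Introduction

Spectral methods estimate structure in data from the leading eigenvectors of a symmetric matrix, and they supply the starting point for many non-convex algorithms. The eigenvectors can be computed, in order, by minimizing the Brockett cost on the Stiefel manifold [1], [2]. When the matrix is estimated from samples, this cost has an empirical and a population version, whose landscapes can be compared in the manner of [3].

Li, Tang, and Wakin [4] made this comparison for the weights $r,r-1,\dots,1$ and the Euclidean metric. Let $d_{\min}$ be the smallest gap among the $r+1$ leading eigenvalues. They showed that wherever the gradient norm is at most $d_{\min}/(72r)$, the Hessian either has a clearly negative eigenvalue or is positive definite, the latter only near a minimizer. So among nearly critical points, the sign of the curvature recognizes the right eigenvectors.

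In this work, we ask whether the gradient is needed at all. That is, can the Hessian be positive definite at a point whose columns are the wrong vectors? We prove a dichotomy governed by one explicit inequality on the weights and the metric. If it holds, positive curvature at one point certifies the eigengaps and localizes every column, with constants independent of the dimension, rank, and spectrum. If it fails, the Hessian can be positive definite at a point whose first column is exactly the *second* eigenvector. In the setting of [4], the transition occurs at $r=4$, because $\frac12+\frac13<1<\frac12+\frac13+\frac14$.

Several works study the curvature of eigenvalue problems. The Hessian of the Brockett cost at critical points is analyzed in [2], [5], [6]. For the unweighted cost on the Grassmann manifold, Alimisis and Vandereycken [7] prove convexity in a gap-dependent neighborhood of the minimizer. El Hanchi, Erdogdu, and Maddison [8] prove a self-concordance property along geodesics leaving it. These results start from a location and deduce curvature. In the opposite direction, the closest result is the Davis–Kahan $\tan2\Theta$ theorem [9], which settles our question for one vector or one unweighted subspace. Its relative for interior eigenvectors [10] assumes that the perturbation is bounded in terms of the gaps. We know of no earlier result on the weighted problem that dispenses with both the gradient and the gap. Our proofs use the $\tan2\Theta$ theorem and the Cayley-transform identity behind the ADI method for Lyapunov equations [11].

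Section II sets up the problem, and Section III states the results. Section IV gives applications, Section V gives two explicit examples, and Section VI concludes. The theorems are proved in the appendices.

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $x(i)$, $A(i,j)$ for entries. The leading $k\times k$ block of $A$ is $A_{\le k}$, and the complementary principal block is $A_{>k}$. The blocks $A_{11},A_{12},A_{21},A_{22}$ always refer to the partition $n=r+(n-r)$. A scalar added to a matrix stands for that multiple of the identity.

## II. Problem Formulation

Let $M\in\mathbb R^{n\times n}$, $n\ge2$, be symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_1,\dots,v_n$. No gap is assumed. For $N=\operatorname{diag}(\mu_1,\dots,\mu_r)$ with $\mu_1>\dots>\mu_r>0$, the population risk is
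$$g(X)=-\tfrac12\operatorname{tr}(X^\top MXN),\qquad X=[x_1,\dots,x_r]\in\mathrm{St}(n,r)=\{X:X^\top X=I_r\}.$$

Complete $X$ to an orthogonal matrix $[X,X_\perp]$ and put $A=[X,X_\perp]^\top M[X,X_\perp]$. In this basis, a tangent vector is $U=\begin{bmatrix}S\\K\end{bmatrix}$ with $S^\top=-S$. We use the metrics $\beta\|S\|_F^2+\|K\|_F^2$, $\beta>0$, of [12]. The Euclidean metric is $\beta=1$ and the canonical metric is $\beta=\frac12$. Set
$$\gamma=1-\beta,\qquad c=\gamma/\beta\in(-1,\infty).$$
By [13, Eq. (3.11)], the geodesic with initial velocity $U$ is
$$t\mapsto[X,X_\perp]\exp\left(t\begin{bmatrix}2\beta S&-K^\top\\K&0\end{bmatrix}\right)\begin{bmatrix}I_r\\0\end{bmatrix}\exp\big(t(1-2\beta)S\big).$$
Its initial acceleration is $X(S^2-K^\top K)+2\gamma X_\perp KS$. Differentiating $g$ twice along it gives
$$\operatorname{hess}g(X)[U,U]=\operatorname{tr}(A_{11}U^\top UN)-\operatorname{tr}(U^\top AUN)-2\gamma\operatorname{tr}(A_{12}KSN).\tag{1}$$
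For $\beta=1$, this is the Hessian used in [4]. It is linear in $M$ and unchanged when a multiple of the identity is added to $M$.

We call $X$ a **convex point** if (1) is positive definite. Let $P_k$ be the orthogonal projector onto $\operatorname{span}(x_1,\dots,x_k)$. Let $\theta_k$ be the largest principal angle between this span and $\operatorname{span}(v_1,\dots,v_k)$. Finally, define the separation
$$\delta_k=\lambda_{\min}(A_{\le k})-\lambda_{\max}(A_{>k}),\qquad\delta_0=\delta_n=+\infty .$$

## III. Main Results

### A. Warm Up: The Case $r=1$

We recall the classical result that turns separation into an angle bound. Its first inequality is Cauchy interlacing.

**Proposition 1** (Davis–Kahan [9]). *If $1\le k<n$ and $\delta_k>0$, then*
$$\lambda_k-\lambda_{k+1}\ge\delta_k,\qquad\theta_k<\frac\pi4,\qquad\tan2\theta_k\le\frac{2\|(I-P_k)MP_k\|}{\delta_k}.$$

For $r=1$, the smallest eigenvalue of (1) is $\mu_1\delta_1$. So a convex point lies within $45^\circ$ of $\pm v_1$. This is sharp, since $\delta_1=(\lambda_1-\lambda_2)\cos2\theta_1$ when $n=2$. For $r>1$, the block $A_{11}$ need not commute with $N$, and the Hessian no longer reduces to the numbers $\delta_k$.

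### B. General Case with $r\ge1$

Define the relative weight gaps $\rho_j=1-\mu_{j+1}/\mu_j\in(0,1)$ for $j<r$. For $x\ge0$, let
$$\ell(x)=\frac{\operatorname{artanh}(|c|x)}{|c|},$$
with $\ell(x)=x$ if $c=0$ and $\ell(x)=+\infty$ if $|c|x\ge1$. Put
$$L_k=\sum_{j=k}^{r-1}\ell(\rho_j),\qquad\sigma_*=\min\{1,c^{-2}\},\qquad\ell_*=\ell(\sigma_*).$$

**Definition III.1.** The weights are **admissible** for $\beta$ if $L_1\le\ell_*$.

For the Euclidean metric, admissibility reads
$$\sum_{j=1}^{r-1}\Big(1-\frac{\mu_{j+1}}{\mu_j}\Big)\le1.\tag{2}$$
For the canonical metric, $\ell_*=\infty$, so all weights are admissible. For every other $\beta$, the threshold $\ell_*$ is finite.

The next two theorems, proved in Appendices A and B, show that admissibility is the exact criterion.

**Theorem III.1.** *Suppose that the weights are admissible or that $r=n$. Let $M$ be any symmetric matrix and $X$ a convex point, say $\operatorname{hess}g(X)[U,U]\ge\eta\|U\|_F^2$ with $\eta>0$. Then for $1\le k\le\min\{r,n-1\}$,*
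$$\lambda_k-\lambda_{k+1}\ge\delta_k\ge\frac{\eta}{\mu_1},\qquad\theta_k<\frac\pi4,\qquad\tan2\theta_k\le\frac{2\mu_1\|(I-P_k)MP_k\|}{\eta}.$$
*Moreover, $\langle x_j,v_j\rangle^2>\frac15$ for every $j\le r$.*

**Theorem III.2.** *Suppose that $r<n$ and the weights are not admissible. Let $k$ be the largest index with $L_k>\ell_*$.*

- *There are a symmetric $M$ with distinct eigenvalues and a convex point $X$ such that $x_j=\pm v_{j+1}$ for all $j\le k$. In particular, $\langle x_j,v_j\rangle=0$ for all $j\le k+1$.*
- *There is also a symmetric $M$ with $\lambda_1=\lambda_2$ for which $g$ has a convex point.*

For the weights of [4], we can say exactly which columns are controlled. The proof is in Appendix C.

**Theorem III.3.** *Let $\mu_j=r-j+1$ and $r<n$.*

- *For the Euclidean metric, these weights are admissible if and only if $r\le3$.*
- *For the Euclidean metric and $r\ge4$, every convex point satisfies $\langle x_j,v_j\rangle^2>\frac15$ for $j=r-1$ and $j=r$. For some $M$ with distinct eigenvalues, there is a convex point with $\langle x_j,v_j\rangle=0$ for all $j\le r-2$.*
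- *These weights are admissible for every $r$ if and only if $\beta=\frac12$.*

**Remark III.1.** These results do not conflict with [4], since the misaligned convex points have large gradients. The dependence on the metric is also invisible at critical points, where $A_{12}=0$ and (1) does not involve $\beta$.

### C. Landscape Correspondence without Gradients

Let $Y$ be a symmetric surrogate for $M$, and let $f(X)=-\frac12\operatorname{tr}(X^\top YXN)$ be the empirical risk. The correspondence in [4] assumes that the gradients and Hessians of $f$ and $g$ are uniformly close. For matching the minimizers, one shared convex point is enough.

**Corollary III.1.** *Suppose that the weights are admissible or that $r=n$.*

- *If $g$ has a convex point, then its convex points form $2^r$ disjoint open cells, indexed by the signs of the numbers $\langle x_j,v_j\rangle$. Each cell contains exactly one critical point, which is a global minimizer.*
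- *If $X$ is a convex point of both $g$ and $f$, then the $r$ leading eigenvalues of $M_t=(1-t)M+tY$ are simple for all $t\in[0,1]$. The minimizer in the cell containing $X$ moves continuously from a population minimizer to an empirical one.*

*Proof.* By Theorem III.1, $\lambda_1,\dots,\lambda_r$ are simple and the signs are locally constant on the open set of convex points. The columns of a critical point are eigenvectors [2, Section 4.8.2], so a convex critical point is one of the global minimizers $[\pm v_1,\dots,\pm v_r]$. At each of these, taking $X_\perp=[v_{r+1},\dots,v_n]$, the form (1) equals
$$\sum_{i<j\le r}(\mu_i-\mu_j)(\lambda_i-\lambda_j)S(i,j)^2+\sum_{i,j}\mu_j(\lambda_j-\lambda_{r+i})K(i,j)^2,$$
which is positive definite.

For the second claim, linearity of (1) makes $X$ a convex point for every $M_t$. The leading eigenvectors of $M_t$, normalized by $\langle x_j,v_j(t)\rangle>0$, are therefore well defined and continuous in $t$. ∎

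## IV. Applications

### A. Choosing the Weights

Since $\rho_j\le\log(\mu_j/\mu_{j+1})$, condition (2) holds whenever $\mu_1\le e\,\mu_r$. So the failure in Theorem III.3 has two simple remedies. One can keep the weights and use the canonical metric. Alternatively, one can keep the Euclidean metric and use $\mu_j=2r-j$, which preserves the unit spacing and less than doubles $\mu_1$.

### B. Certifying a Spectral Initialization

Take $\beta=1$ and admissible weights. By (1),
$$\big|\operatorname{hess}f(X)[U,U]-\operatorname{hess}g(X)[U,U]\big|\le2\mu_1\|Y-M\|\,\|U\|_F^2.$$
Hence any iterate with $\lambda_{\min}(\operatorname{hess}f(X))>2\mu_1\|Y-M\|$ is a convex point of $g$. Theorem III.1 then applies to the unobserved matrix $M$. The test needs neither approximate stationarity nor prior knowledge of an eigengap.

By shift invariance, $\|Y-M\|$ may be replaced by $\|Y-\mathbb EY\|$ whenever $\mathbb EY-M$ is a multiple of the identity. Bounds on this quantity for matrix sensing, matrix completion, phase retrieval, and quadratic sensing are collected in [4, Section IV].

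## V. Explicit Examples

Both examples can be checked by hand.

**The first failure.** Let $n=5$, $r=4$, $\beta=1$, and $N=\operatorname{diag}(4,3,2,1)$. Set
$$R=\begin{bmatrix}1&0&0&0&0\\0&1&3&4&0\\0&3&21&48&2\\0&4&48&130&8\\0&0&2&8&1\end{bmatrix},\qquad M(i,j)=-t^{i+j}R(i,j).$$
The matrix $R$ is positive semidefinite, with kernel spanned by $(0,-7,5,-2,6)^\top$. For large $t$, we therefore have $\lambda_1=0$, $\lambda_2=-t^2$, and $v_2=\pm e_1$.

The forms $G_4,G_3,G_2$ defined in (5) below, restricted to the last three, two, and one coordinates of $\mathbb R^4$, have matrices
$$\begin{bmatrix}1&9/2&8\\9/2&26&56\\8&56&134\end{bmatrix},\qquad\begin{bmatrix}9&24\\24&68\end{bmatrix},\qquad[2].$$
Their leading minors are $(1,\frac{23}4,\frac52)$, $(9,36)$, and $(2)$. By Lemma B.2, $X=[e_1,e_2,e_3,e_4]$ is a convex point for all large $t$. Its first column is the second eigenvector.

**An interior column can approach $60^\circ$.** Let $n=r=3$, $N=\operatorname{diag}(2+\epsilon,1+\epsilon,1)$, $X=I_3$, and $0<p<1$. Set
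$$M=\begin{bmatrix}p&b_1&0\\b_1&0&b_2\\0&b_2&p-1\end{bmatrix},\qquad b_1=\epsilon^{7/4},\quad b_2=\sqrt{p(1-\epsilon^2)}.$$
With $s_{ij}=S(i,j)$, the Hessian is
$$ps_{12}^2+\epsilon(1-p)s_{23}^2+(1+\epsilon)s_{13}^2-(2+\epsilon)b_2s_{12}s_{13}+(1+2\epsilon)b_1s_{23}s_{13}.$$
Its Schur complement in $s_{13}$ is $\frac34\epsilon^2+O(\epsilon^{5/2})$, so $X$ is a convex point for small $\epsilon$.

The lower $2\times2$ block of $M$ has an eigenvalue $p+O(\epsilon^2)$, whose eigenvector tends to $(1,\sqrt p)/\sqrt{1+p}$. Since $\epsilon^2\ll b_1\ll1$, this vector mixes equally with $e_1$ as $\epsilon\to0$. Thus $\langle x_2,v_2\rangle^2\to1/(2+2p)$. Letting $p\to1$ shows that the constant $\frac15$ in Theorem III.1 cannot be raised above $\frac14$.

## VI. Conclusion

We determined exactly when positive curvature of the Brockett cost at one point identifies the eigenvectors. It always does for the canonical metric. For the Euclidean metric with $r<n$, it does if and only if the relative weight gaps sum to at most one. Two finer questions remain open. The best constant for individual columns lies in $[\frac15,\frac14]$, and we have not determined it. We also do not know whether the cells in Corollary III.1 are connected.

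## Appendix A: Proof of Theorem III.1

We work in the basis $[X,X_\perp]$, so that $M=A$ and $x_j=e_j$. Let $E_j\subseteq\mathbb R^r$ consist of the vectors whose first $j$ entries vanish. For a symmetric $R\in\mathbb R^{n\times n}$ and $\nu>0$, define a quadratic form on $\mathbb R^r\times\mathbb R^{n-r}$ by
$$Q_\nu^R(z,w)=z^\top R_{11}(\nu-N)z+2w^\top R_{21}(\nu-\gamma N)z+\nu\,w^\top R_{22}w .$$
For $\rho\in(0,1)$, we have $\beta+\gamma\rho=\beta(1-\rho)+\rho>0$. Define
$$T_\rho(\kappa)=\frac{\rho+(\beta-\gamma\rho)^2\kappa}{(\beta+\gamma\rho)^2},\qquad\kappa_r=0,\qquad\kappa_j=T_{\rho_j}(\kappa_{j+1}).\tag{3}$$
We need three lemmas, which are proved in the subsections below.

**Lemma A.1.** *Let $X$ be a convex point, $1\le k\le\min\{r,n-1\}$, and $R=\lambda_{\min}(A_{\le k})-A$.*

*(a) The form $Q^R_\nu$ is positive definite on $E_k\times\mathbb R^{n-r}$ for some $\nu\in[\mu_k,\mu_1]$.*

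*(b) Let $\nu\ge\mu_k$ be any number with this property. Then $\delta_k>0$ if $r=n$, or if $k=r$, or if $T_\rho(\kappa_{k+1})\le1$ for $\rho=1-\mu_{k+1}/\nu$.*

**Lemma A.2.** *(a) Let $j<r$, $L_{j+1}<\infty$, and $\rho\in(0,1)$. Then $T_\rho(\kappa_{j+1})\le1$ if and only if $\ell(\rho)+L_{j+1}\le\ell_*$.*

*(b) For admissible weights, $L_1<\infty$, and $\ell(1-\mu_{k+1}/\mu_1)+L_{k+1}\le\ell_*$ for all $k<r$.*

**Lemma A.3.** *If $\delta_{j-1}>0$ and $\delta_j>0$, then $\langle x_j,v_j\rangle^2>\frac15$.*

Fix $k$ and take $\nu$ from Lemma A.1(a). If $k<r<n$, then $\rho=1-\mu_{k+1}/\nu\le1-\mu_{k+1}/\mu_1$, so Lemma A.2 gives $T_\rho(\kappa_{k+1})\le1$. In every case, Lemma A.1(b) yields $\delta_k>0$.

To quantify this, note that (1) with $P_k$ in place of $M$ is at most $\mu_1\|U\|_F^2$. Hence $X$ is still a convex point for $M-sP_k$ whenever $0\le s<\eta/\mu_1$. The separation for that matrix is $\delta_k-s$, so $\delta_k\ge\eta/\mu_1$. Proposition 1 and Lemma A.3 give the remaining claims. ∎

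### A. Proof of Lemma A.1

Let $y\in\mathbb R^r$ be a unit vector supported on the first $j$ coordinates, and let $(z,w)\in E_j\times\mathbb R^{n-r}$. Take $S=zy^\top-yz^\top$ and $K=wy^\top$. Writing $\zeta=(z,w)$, and padding $y$ with zeros where needed, we have
$$U^\top U=\|\zeta\|^2yy^\top+zz^\top,\qquad UNU^\top=(y^\top Ny)\zeta\zeta^\top+(z^\top Nz)yy^\top,\qquad KS=-wz^\top.$$
By shift invariance, we may replace $A$ by $-R$ in (1). This gives
$$\operatorname{hess}g(X)[U,U]=Q^R_{y^\top Ny}(z,w)-\|\zeta\|^2\,y^\top R_{11}Ny+(z^\top Nz)\,y^\top R_{11}y.\tag{4}$$
Take $j=k$ and let $y$ be a null vector of $R_{\le k}$. The last two terms vanish, which proves (a).

Now let $\nu$ be as in (b). Setting $z=0$ shows $R_{22}\succ0$, which settles the case $k=r$. Assume from now on that $k<r$.

For $k<j\le r$, we have $0<Q^R_\nu(e_j,0)=(\nu-\mu_j)R(j,j)$, so $R(j,j)>0$. With $y=e_j$, identity (4) becomes
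$$Q^R_{\mu_j}(z,w)=\operatorname{hess}g(X)[U,U]+R(j,j)\big(\mu_j\|\zeta\|^2-z^\top Nz\big).$$
Hence $Q^R_{\mu_j}$ is positive definite on $E_j\times\mathbb R^{n-r}$.

Put $B=R_{11}$ and $F=R_{12}R_{22}^{-1/2}$, with $F=0$ if $r=n$. For any $\omega>0$, the minimum of $Q^R_\omega(z,w)$ over $w$ is
$$G_\omega(z)=z^\top B(\omega-N)z-\omega^{-1}\|F^\top(\omega-\gamma N)z\|^2.\tag{5}$$
So $G_\nu\succ0$ on $E_k$, and $G_{\mu_j}\succ0$ on $E_j$ for $j>k$.

We chain these inequalities by ADI steps, each of which removes one coordinate. For $j<r$ and $\omega>\mu_{j+1}$, put $d=\omega-\mu_{j+1}$ and $\rho=d/\omega$. For $\xi\in E_j$, put
$$z=(\omega-N+d)\xi,\qquad z'=(\omega-N-d)\xi,\qquad u=2\rho(\omega-\gamma N)\xi.\tag{6}$$
The map $\xi\mapsto z$ is a bijection of $E_j$, and $z'=(\mu_{j+1}-N)\xi$ lies in $E_{j+1}$. Expanding gives, for any symmetric $B$ and any $F$,
$$z^\top Bz=z'^\top Bz'+\frac{\|F^\top u\|^2}{\rho}+4d\,G_\omega(\xi),\qquad(\beta+\gamma\rho)z=(\beta-\gamma\rho)z'+u.\tag{7}$$

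Say that $\mathcal P_j(\kappa)$ holds if $z^\top Bz>0$ and $\|F^\top z\|^2<\kappa\,z^\top Bz$ for every nonzero $z\in E_j$. The property $\mathcal P_r(0)$ holds vacuously. We claim that
$$\mathcal P_{j+1}(\kappa)\ \text{ and }\ G_\omega\succ0\text{ on }E_j\quad\Longrightarrow\quad\mathcal P_j(T_\rho(\kappa)).\tag{8}$$
Indeed, for $\xi\ne0$, the first identity in (7) gives $z^\top Bz>0$. The second identity and the Cauchy–Schwarz inequality then give
$$\|F^\top z\|^2\le T_\rho(\kappa)\Big(z'^\top Bz'+\frac{\|F^\top u\|^2}{\rho}\Big)<T_\rho(\kappa)\,z^\top Bz.$$

Apply (8) with $\omega=\mu_j$ for $j=r-1,\dots,k+1$, and then with $\omega=\nu$ for $j=k$. We obtain $\mathcal P_k(T_\rho(\kappa_{k+1}))$, where $\rho=1-\mu_{k+1}/\nu$.

If $r=n$, this already gives $R_{>k}\succ0$. If $T_\rho(\kappa_{k+1})\le1$, then the Schur complement $B-FF^\top$ is positive definite on $E_k$, so again $R_{>k}\succ0$. This is the statement $\delta_k>0$. ∎

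### B. Proof of Lemma A.2

Define $a\oplus b=(a+b)/(1+c^2ab)$. Let $J=[0,1/|c|)$ if $|c|\le1$, and $J=[0,1)$ if $c>1$. We have
$$1-|c|(a\oplus b)=\frac{(1-|c|a)(1-|c|b)}{1+c^2ab}.$$
This identity shows that $J$ is closed under $\oplus$ when $|c|\le1$. For $c>1$, closure follows from $a+b<1+ab$. Together with the addition formula for $\tanh$, the identity also gives
$$\ell(a\oplus b)=\ell(a)+\ell(b)\quad\text{whenever }\ell(b)<\infty .$$

On $J$, define $\Theta(\sigma)=\sigma/(\beta+\gamma\sigma)^2$. Using $1/\beta=1+c$, one computes
$$T_\rho(\Theta(\sigma))=\frac{(\rho+\sigma)(1+c^2\rho\sigma)}{\beta^2(1+c\rho)^2(1+c\sigma)^2}=\Theta(\rho\oplus\sigma),\qquad1-\Theta(\sigma)=\frac{(1-\sigma)(1-c^2\sigma)}{(1+c\sigma)^2}.$$
On $J$, the factor $1-c^2\sigma$ is positive if $|c|\le1$, and the factor $1-\sigma$ is positive if $c>1$. Hence, for $\sigma\in J$,
$$\Theta(\sigma)\le1\iff\sigma\le\sigma_*\iff\ell(\sigma)\le\ell_*.$$

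By induction, $\kappa_{j+1}=\Theta(\sigma)$ for some $\sigma\in J$ with $\ell(\sigma)=L_{j+1}$. Applying the equivalence to $\rho\oplus\sigma$ proves (a).

For (b), $L_1$ is finite because either $\ell_*<\infty$, or $c=1$ and every $\rho_j<1$. Put $s_0=0$ and $s_k=\rho_k\oplus s_{k-1}$. Then $\ell(s_k)+L_{k+1}=L_1\le\ell_*$, so $s_k\le\sigma_*$ and $c^2s_k\le1$. Therefore
$$1-s_k=1-s_{k-1}-\rho_k+c^2s_ks_{k-1}\rho_k\le(1-s_{k-1})(1-\rho_k).$$
Iterating gives $s_k\ge1-\mu_{k+1}/\mu_1$, and (b) follows. ∎

### C. Proof of Lemma A.3

Shift $A$ so that $\lambda_j=0$. Write $v_j=v_++te_j+v_-$ with $t\ge0$, where $v_+$ and $v_-$ are supported on the indices before and after $j$, respectively. Since $\theta_{j-1},\theta_j<\pi/4$ by Proposition 1, we have $\|v_\pm\|^2<\frac12$. So $t>0$. If either $v_\pm$ vanishes, then $t^2>\frac12$ and we are done.

Otherwise, put $\tau_\pm=\|v_\pm\|^2/t^2$ and $\Delta=\tau_+-\tau_-$, so that $|\Delta|<1$. We must show that $\tau_++\tau_-<4$. Write the compression of $A$ to the orthonormal vectors $v_+/\|v_+\|$, $e_j$, $v_-/\|v_-\|$ as
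$$\begin{bmatrix}a_1&-b_1&b_0\\-b_1&a_2&b_2\\b_0&b_2&-a_3\end{bmatrix}.$$
It annihilates $(\sqrt{\tau_+},1,\sqrt{\tau_-})^\top$ and inherits both separations. In particular, $a_1+a_3>0$, and we rescale so that $a_1+a_3=1$. With $p=a_1-a_2$ and $q=a_2+a_3=1-p$, the two separations give
$$b_1^2<q,\qquad b_2^2<p.$$

The null vector equations give
$$b_1\sqrt{\tau_+}+b_2\sqrt{\tau_-}=a_1\tau_++a_3\tau_-,\qquad a_2=b_1\sqrt{\tau_+}-b_2\sqrt{\tau_-}.$$
Hence
$$m:=p\tau_++q\tau_-=(1-\Delta)b_1\sqrt{\tau_+}+(1+\Delta)b_2\sqrt{\tau_-}.$$

Suppose that $\tau_++\tau_-\ge4$. Then $\tau_\pm-1\ge1\pm\Delta/2>0$. By the Cauchy–Schwarz inequality,
$$m^2\le\big[(\tau_--1)b_1^2+(\tau_+-1)b_2^2\big]\,C<(m-1)\,C,$$
where
$$\begin{aligned}C&=\frac{(1-\Delta)^2\tau_+}{\tau_--1}+\frac{(1+\Delta)^2\tau_-}{\tau_+-1}=2+2\Delta^2+(1-\Delta^2)\Big[\frac{1-\Delta}{\tau_--1}+\frac{1+\Delta}{\tau_+-1}\Big]\\&\le2+2\Delta^2+(1-\Delta^2)\frac{2-\Delta^2}{1-\Delta^2/4}\le4.\end{aligned}$$
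Thus $(m-2)^2<0$, a contradiction. ∎

## Appendix B: Proof of Theorem III.2

Here $\ell_*<\infty$. By the choice of $k$ and Lemma A.2(a), we have $\kappa_j\le1$ for $j>k$ and $\kappa_k>1$. The first lemma below comes from the sharpness of the chain (8). The second shows that the inequalities in that chain are the only constraints once the coordinates have widely separated scales.

**Lemma B.1.** *There are a positive definite $B$ on $E_k$ and a vector $F\in E_k$ with $F^\top B^{-1}F=1$, such that the forms (5) satisfy $G_{\mu_j}\succ0$ on $E_{\max\{j,k\}}$ for all $j\le r$.*

**Lemma B.2.** *Let $R$ be symmetric, with $Q^R_{\mu_j}\succ0$ on $E_j\times\mathbb R^{n-r}$ for all $1\le j\le r$. Put $D=\operatorname{diag}(t,t^2,\dots,t^r)$ and $\widetilde D=\operatorname{diag}(D,t^{r+1}I_{n-r})$. For all large $t$, the point $X=[e_1,\dots,e_r]$ is convex for $M=-\widetilde DR\widetilde D$.*

With $B$ and $F$ from Lemma B.1, let
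$$R=\operatorname{diag}\left(I_k,\ \begin{bmatrix}B&F\\F^\top&1\end{bmatrix},\ I_{n-r-1}\right).$$
Here $R_{22}=I$. For $z\in E_j$ with projection $\bar z$ onto $E_k$,
$$\min_wQ^R_{\mu_j}(z,w)=\sum_{j<i\le k}(\mu_j-\mu_i)z(i)^2+G_{\mu_j}(\bar z).$$
So Lemma B.2 applies, and $X$ is a convex point for
$$M=-\widetilde DR\widetilde D=\operatorname{diag}(-t^2,\dots,-t^{2k},M').$$

Since $F^\top B^{-1}F=1$, the block $M'$ is negative semidefinite and singular. On the hyperplane where coordinate $r+1$ vanishes, its Rayleigh quotient is at most $-\min\{1,\lambda_{\min}(B)\}\,t^{2k+2}$. By interlacing, all eigenvalues of $M'$ except one zero lie below $-t^{2k}$ for large $t$. Thus $\lambda_1=0$, and $v_{j+1}=\pm e_j$ for $j\le k$.

A small perturbation of $M'$ makes the spectrum simple while preserving these eigenvectors and the convexity of $X$. This proves the first claim.

For the second claim, replace $R(1,1)$ by $0$. This entry does not appear in the hypothesis of Lemma B.2, and now $\lambda_1=\lambda_2=0$. ∎

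### A. Proof of Lemma B.1

For $\omega>\omega'>0$, definition (5) gives
$$G_\omega(z)-G_{\omega'}(z)=(\omega-\omega')\,z^\top(B-FF^\top)z+\gamma^2\Big(\frac1{\omega'}-\frac1\omega\Big)(F^\top Nz)^2.\tag{9}$$

Call a pair $(B,F)$ on $E_j$ *feasible* if $G_{\mu_i}\succ0$ on $E_i$ for $j\le i<r$. By (8), a feasible pair satisfies $\mathcal P_j(\kappa_j)$. We show, for $j=r,r-1,\dots,k$, that feasible pairs exist with $F^\top B^{-1}F$ arbitrarily close to $\kappa_j$. For $j=r$, the pair is empty and the value is $0$.

Let $k\le j<r$, and take a feasible pair on $E_{j+1}$ with value $\kappa$. Since $\kappa_{j+1}\le1$, we have $B\succeq FF^\top$. So (9) gives $G_{\mu_j}\succ0$ on $E_{j+1}$.

Use (6) with $\omega=\mu_j$, so that $\rho=\rho_j$. We extend the pair to $E_j$ in three steps.

1. Choose $\xi\in E_j$ with $\xi(j+1)=1$ and $z'=\frac{\beta-\gamma\rho}{\beta+\gamma\rho}B^{-1}F$. This is possible because $\mu_{j+1}-N$ is invertible on $E_{j+1}$.
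2. Choose the new entry $F(j+1)$ so that $F^\top u=\rho/(\beta+\gamma\rho)$. This is possible because $u(j+1)=2\rho(\mu_j-\gamma\mu_{j+1})>0$.
3. Given $\tau>0$, choose the new row and column of $B$ so that $G_{\mu_j}(s\xi+h)=\tau s^2+G_{\mu_j}(h)$ for all $s\in\mathbb R$ and $h\in E_{j+1}$. This is possible because each new entry $B(j+1,i)$ enters the matching entry of $G_{\mu_j}$ with the positive factor $\mu_j-\frac12(\mu_{j+1}+\mu_i)$.

The extended pair is feasible. By (7), $F^\top z=T_\rho(\kappa)$ and $z^\top Bz=T_\rho(\kappa)+4d\tau$. Its value therefore satisfies
$$\kappa_j>F^\top B^{-1}F\ge\frac{(F^\top z)^2}{z^\top Bz}=\frac{T_\rho(\kappa)^2}{T_\rho(\kappa)+4d\tau}.$$
The right side tends to $\kappa_j$ as $\kappa\to\kappa_{j+1}$ and $\tau\to0$. This completes the induction.

Since $\kappa_k>1$, some feasible pair on $E_k$ has value above $1$. Shrinking $F$ preserves feasibility, so we can make the value exactly $1$. Then $B\succeq FF^\top$, and (9) gives $G_{\mu_j}\succ0$ on $E_k$ for $j<k$ as well. ∎

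### B. Proof of Lemma B.2

Parametrize the tangent space by
$$S=D^{-1}Z-Z^\top D^{-1},\qquad K=t^{-(r+1)}W,$$
where $Z$ is strictly lower triangular and $W$ is arbitrary. The $j$-th columns satisfy $(z_j,w_j)\in E_j\times\mathbb R^{n-r}$. As $t\to\infty$,
$$DS\to Z,\qquad SD\to-Z^\top,\qquad KD\to0.$$
Since $D$ commutes with $N$, the Hessian (1) equals
$$\operatorname{tr}\big((\widetilde DU)^\top R\,\widetilde DUN\big)-\operatorname{tr}\big(R_{11}(UD)^\top(UD)N\big)+2\gamma\operatorname{tr}(R_{12}W\,SD\,N).$$
As a quadratic form in $(Z,W)$, this converges to
$$\sum_{j=1}^r\left(\mu_j\begin{bmatrix}z_j\\w_j\end{bmatrix}^\top R\begin{bmatrix}z_j\\w_j\end{bmatrix}-z_j^\top R_{11}Nz_j-2\gamma\,w_j^\top R_{21}Nz_j\right)=\sum_{j=1}^rQ^R_{\mu_j}(z_j,w_j).$$
The limit is positive definite on a fixed finite-dimensional space. Hence the Hessian is positive definite for all large $t$. ∎

## Appendix C: Proof of Theorem III.3

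For these weights, $L_k=\sum_{m=2}^{r-k+1}\ell(1/m)$. Since $\ell(x)\ge x$, we have $L_1\to\infty$ as $r\to\infty$. The threshold $\ell_*$ is infinite only for $\beta=\frac12$, which proves the third claim.

Now let $\beta=1$. Since $\frac12+\frac13<1<\frac12+\frac13+\frac14$, the weights are admissible exactly when $r\le3$. For $r\ge4$, Theorem III.2 applies with $k=r-3$ and gives the misaligned convex point.

By Lemma A.3, it remains to show that $\delta_r$, $\delta_{r-1}$, and $\delta_{r-2}$ are positive at every convex point. Here $T_\rho(\kappa)=\rho+\kappa$, $\kappa_r=0$, and $\kappa_{r-1}=\frac12$. So Lemma A.1 immediately covers $k=r$ and $k=r-1$. For $k=r-2$, its condition is $1-2/\nu+\frac12\le1$. We therefore need $Q_\nu^R\succ0$ on $E_k\times\mathbb R^{n-r}$ for some $\nu\in[3,4]$.

Let $y_0$ be a unit eigenvector of $A_{\le k}$ for its smallest eigenvalue. Restrict (1) to $K=0$ and to $S$ supported on the leading $k\times k$ block. This shows that $I_k$ is a convex point for $A_{\le k}$ on $\mathrm{St}(k,k)$, with weights $\mu_1,\dots,\mu_k$. The square case of Theorem III.1 puts the hyperplanes $e_k^\perp$ and $y_0^\perp$ at an angle below $\pi/4$. Hence $y_0(k)^2>\frac12$.

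In (4), take $y=N^{-1}y_0/\|N^{-1}y_0\|$. Since $R_{\le k}\preceq0$ and $R_{\le k}y_0=0$, we have $y^\top R_{11}Ny=0$ and $y^\top R_{11}y\le0$. So $Q^R_\nu\succ0$ on $E_k\times\mathbb R^{n-r}$ for $\nu=y^\top Ny\ge3$.

Finally, $\mu_k=3$, and $(4-\mu)/\mu^2\ge-\frac1{16}$ for every $\mu>0$. Therefore
$$(4-\nu)\|N^{-1}y_0\|^2=\sum_{i\le k}\frac{4-\mu_i}{\mu_i^2}\,y_0(i)^2\ge\frac{y_0(k)^2}{9}-\frac{1-y_0(k)^2}{16}>0.$$
Thus $\nu<4$, and Lemma A.1(b) gives $\delta_{r-2}>0$. ∎
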